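# How Large Must a Linear Predictor Be? Hidden Markov Models with Superpolynomial Logit Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A process with a small hidden state need not have logits of small rank. We prove that some hidden Markov models (HMMs) with $n$ states require logit rank $n^{\Omega(\log(1/\varepsilon))}$ to reach predictive KL $\varepsilon$ per token. Hence linear recurrences of polynomial dimension with a linear softmax decoder cannot approximate all HMMs, even with dense transitions that depend on the token and on time, unbounded weights, and exact arithmetic. For HMMs with bounded likelihood ratios and forgetting time $\tau\le\log(1/\varepsilon)$, the worst-case rank is $n^{\Theta(\sqrt{\tau\log(1/\varepsilon)})}$. At accuracy $\varepsilon\le1/n$, slower forgetting leaves the exponent at $\Theta(\log(1/\varepsilon))$. For the larger class of models whose probabilities have low rank, the separation is exponential in a power of $n$. The lower bounds place a Hadamard matrix in the log odds of two tokens whose probabilities stay comparable. They concern KL, and the corresponding question in total variation remains open.

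## 1 Introduction

Two notions of rank support provable learning of sequence models. The older one asks that the probabilities of futures given histories form a matrix of low rank. It includes HMMs and permits learning from conditional samples [4, 5]. The newer one, due to Golowich, Liu, and Shetty, asks the same of the logits. It is supported by measurements on language models, describes linear recurrences with a softmax decoder, and permits learning from logit queries [1, 2]. Such recurrences can copy a string, which requires exponential probability rank. Does the newer class also contain the older one, at least approximately? To our knowledge this has been open even for HMMs.

A calculation of exact rank does not decide the question. The entries responsible for a large rank may be tiny, may occur on improbable words, or may lie where softmax is flat. An approximator may also use very large logits on a few words, which defeats a direct argument through singular values.

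We answer the question negatively for log loss, in two steps. First, we construct HMMs with $n$ states for which total KL at most one over $n$ tokens requires logit rank $n^{\Omega(\log n)}$. Fast forgetting does not restore a polynomial bound: with constant forgetting time, the worst-case rank is $\exp(\Theta(\log^{3/2}n))$. Second, for general models of probability rank $n$, the same accuracy requires logit rank $\exp(\Omega(n^{1/4}\log n))$.

The reason is that an HMM averages hypotheses in probability space, where $k$ hypotheses cost $k$ times as many states. The logarithm of that average contains the product of all $k$ hypotheses, whose rank is exponential in $k$. We show that log loss charges for omitting this product, and give two constructions that match the resulting bound for stable HMMs.

## 2 Related Work

**Rank of probabilities and rank of logits.** Models of low logit rank are equivalent to time-varying input switched affine networks [1, 3]. The learning theorem of [2] assumes approximately low logit rank, whereas [4, 5] assume low probability rank. The softmax bottleneck [6] concerns the matrix of contexts against a single next token, so it cannot give a bound above the vocabulary size. Our bounds are superpolynomial in both the vocabulary size and the number of states.

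**Approximate filtering and finite memory.** Zhao et al. [7] construct linear logit filters for HMMs with deterministic or nearly deterministic transitions. Sharan et al. [8] show that a window of length $\log n/\varepsilon$ gives average KL $\varepsilon$, and our upper bound in Theorem 4 adapts their argument. Rounding the filter of a positive HMM gives a finite predictor [9], although a grid of beliefs has size exponential in $n$. These works do not give superpolynomial lower bounds on logit rank.

**Filter stability and analytic approximation.** Our stability conditions are standard consequences of positive transitions [10]. One upper bound combines complex extension of the filter, as used by Han and Marcus [11], with Taylor truncation in the manner of Barvinok [12]. The other adapts successive tensor train projections [13] to a law that is not a product.

**Communication complexity and rigidity.** Turning a Fourier coefficient into a matrix of large rank by composition with a gadget is the idea behind pattern matrices and block composition [14, 15]. Approximation of Hadamard matrices has been studied with bounded changes [16], in $L_p$ [17], and with arbitrary sparse changes [18]. We need an elementary $L_1$ bound of this kind and include its proof.

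## 3 Problem Setup: Stable HMMs and Logit Rank

Logarithms are natural, and $\Sigma$ is a finite set of tokens.

**Definition 1 (HMM and stability).** An HMM with $n$ states consists of an initial distribution $\pi$ and nonnegative $n\times n$ matrices $(M_x)_{x\in\Sigma}$ whose sum is stochastic. For a word $w$, let $M_w$ be the ordered product, and put
$$e_w=M_w\mathbf 1,\qquad P(w)=\pi\cdot e_w,\qquad K_w(s,\cdot)=M_w(s,\cdot)/e_w(s).$$
Thus $e_w(s)$ is the likelihood of $w$ from state $s$, and $K_w(s,\cdot)$ is the resulting posterior. For $\kappa\ge2$ and $\tau\in[2,\infty]$, the HMM is *$(\kappa,\tau)$-stable* if, for all nonempty $w$ and all $s,s'$,
$$0<e_w(s)\le\kappa\,e_w(s'),\qquad \|K_w(s,\cdot)-K_w(s',\cdot)\|_1\le\kappa e^{-|w|/\tau}.$$

The second condition is vacuous when $\tau=\infty$. Tokens are emitted on transitions. Recording the last token in the state gives the usual form with $n|\Sigma|$ states, which changes only the constants in our exponents.

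**Definition 2 (Two ranks).** A law $P$ on $\Sigma^T$ has *probability rank* at most $n$ if every matrix $[P(hu)]_{h\in\Sigma^t,\,u\in\Sigma^{T-t}}$ has rank at most $n$. A law $Q$ has *logit rank* at most $r$ if $Q(\cdot\mid w)=\operatorname{softmax}L(w,\cdot)$ for real logits $L$ such that every matrix
$$[L(hu,y)]_{h\in\Sigma^t,\ (u,y)},\qquad |hu|<T,$$
has rank at most $r$. Write
$$r_\varepsilon(P,T)=\min\{\text{logit rank of }Q:\ D_{\rm KL}(P\|Q)\le\varepsilon T\}.$$

By the chain rule, $\varepsilon$ bounds the average excess log loss over the Bayes predictor. An HMM with $n$ states has probability rank at most $n$. Any recurrence $x_t=A_{t,w_t}x_{t-1}\in\mathbb R^r$ with logits $B_tx_t$ has logit rank at most $r$, and affine terms add at most one.

## 4 Main Result and Proof Mechanism

**Theorem 3 (Logit rank of stable HMMs).** Fix $\kappa\ge2$. There are absolute constants $c,\lambda_0>0$ and a constant $C_\kappa$ with the following property.

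**Setting.** Let $\lambda=\log(1/\varepsilon)$ satisfy $\lambda_0\le\lambda\le\sqrt n$. Let $T\ge\lambda$ and $\tau\in[2,\infty]$. Let $\mathcal R$ be the largest value of $r_\varepsilon(P,T)$ over $(\kappa,\tau)$-stable HMMs with at most $n$ states and at most $n$ tokens.

**Conclusion.**
$$\mathcal R\ge n^{c\sqrt{\lambda\min(\tau,\lambda)}}.$$
If $\tau\le\lambda$ or $\varepsilon\le1/n$, then also
$$\mathcal R\le n^{C_\kappa\sqrt{\lambda\min(\tau,\lambda)}}.$$

**Theorem 4 (Low probability rank).** There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $1/n\le\varepsilon\le\varepsilon_0$ and $T\ge\varepsilon^{-1/4}$. Over laws of probability rank at most $n$ on at most $n$ tokens,
$$n^{c\varepsilon^{-1/4}}\le\max_P r_\varepsilon(P,T)\le n^{\lceil2\log n/\varepsilon\rceil}.$$

**Logical separation.** Taking $T=n$ and $\varepsilon=1/n$ in Theorem 3 excludes every bound polynomial in $n$, $T$, and $1/\varepsilon$. Fixing a sufficiently small $\varepsilon$ and letting $n$ grow also excludes every bound $g(\varepsilon)n^{O(1)}$. Both conclusions hold already at $\tau=2$. Theorem 4 shows that for general low probability rank, the exponent is polynomial rather than logarithmic in $1/\varepsilon$.

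**Mechanism.** The hard HMM privately stores one of $k$ tokens and later compares it with another token by an inner product. Its prediction is a weighted average of $k$ signs. The Taylor coefficients of $\operatorname{artanh}$ are nonnegative, so the product of these signs appears in the log odds without cancellation. Averaging rows isolates that product as a Hadamard matrix. Since the true log odds are bounded, KL controls the mean absolute logit error, however large the approximating logits are.

For the upper bound, a predictor stores about $j$ recent tokens exactly and expands the influence of earlier tokens to degree $D$. The error is $e^{-\Omega(jD/\tau)}$ and the rank is $n^{O(j+D)}$. Balancing $j$ and $D$ gives the square root.

**Scope.** The table records the worst-case logit rank for total KL at most one over $T=n$ tokens, with $\kappa$ fixed.

| Source with at most $n$ tokens | Logit rank | Status |
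|---|---|---|
| Stable HMM, constant $\tau$ | $\exp(\Theta(\log^{3/2}n))$ | matching bounds |
| Stable HMM, $\log n\le\tau\le\infty$ | $\exp(\Theta(\log^2n))$ | matching bounds |
| Arbitrary HMM, even binary | $\exp(\Omega(\log^2n))$ | lower bound |
| Probability rank $n$ | $\exp(\Omega(n^{1/4}\log n))$ | lower bound |

## 5 Binary Specialization and Polynomial Decoders

The separation requires neither a large vocabulary nor an exactly linear decoder.

**Corollary 5 (Two tokens).** For all large $n$, some binary HMM with at most $n$ states has $r_{1/n}(P,n)\ge n^{c\log n}$.

**Corollary 6 (Polynomial decoders).** In the setting of Theorem 3 with $\tau\ge\lambda$, some stable HMM has the following property. If an affine recurrence of dimension $r$, with logits that are polynomials of degree at most $D$ in its state, attains KL $\varepsilon$ per token, then
$$D\log(r+1)\ge c\log n\,\log(1/\varepsilon).$$

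Both are proved in Appendix C.7. In contrast, the forward recurrence $x_t=x_{t-1}M_{w_t}$ has dimension $n$, and the logits $\log(x_t\cdot e_y)$ are exact. The entire cost therefore comes from removing one logarithm from the decoder.

## 6 Limitations

The lower bounds do not apply to networks with general nonlinear decoders. The matching upper bounds assume bounded likelihood ratios and assert existence, not efficient learning. For unrestricted HMMs, the exponent of $n$ lies between order $\log(1/\varepsilon)$ and order $\log n/\varepsilon$, and we do not close this gap. Finally, the proofs use the penalty that KL assigns to confident errors. They do not give a superpolynomial bound in total variation.

## 7 Conclusion

Under log loss, models of polynomial logit rank do not contain HMMs. The failure occurs for filters that forget in constant time, and its size for stable HMMs is set by the forgetting time and the accuracy. Together with the copying example of [1], this shows that low probability rank and low logit rank are incomparable assumptions.

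## A Open Total Variation Lower Bound

Let $H_N(a,b)=(-1)^{\langle a,b\rangle}$ be the Walsh–Hadamard matrix of order $N$. The construction reduces the question in total variation to one about this matrix.

**Proposition 7.** Let $d\ge1$, let $k\ge3$ be odd, and put $N=2^{dk}$. Some HMM with $2^{d+1}k+3$ states has the following property. If its first $2k+2$ tokens are within total variation $\varepsilon$ of a law of logit rank $r$, then some matrix of rank at most $r$ is within $1/2$ of $H_N$ outside a fraction $e^{11k}\varepsilon$ of the entries.

The proof is in Appendix C.7. Take $d=k$ and $\varepsilon=e^{-12k}$. A polynomial bound in total variation would then approximate all but a vanishing fraction of $H_N$ in rank $\exp(O(\sqrt{\log N}))$. We know of no such approximation, but excluding it is a rigidity problem [18] that we do not solve.

## B Proof Roadmap

Lemma 8 converts KL into absolute logit error, and Lemma 9 converts that error into rank. Lemma 10 combines them and supplies every KL lower bound. Proposition 11 applies it to an HMM. Propositions 12 and 13 are independent upper bounds, with and without forgetting. Theorem 4 applies Lemma 10 to a different source.

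## C Proofs of the Main Results

### C.1 Preliminaries

Let $\operatorname{kl}(\xi,\xi')$ be the KL divergence between signs with means $\tanh\xi$ and $\tanh\xi'$:
$$\operatorname{kl}(\xi,\xi')=\log\cosh\xi'-\log\cosh\xi-(\xi'-\xi)\tanh\xi.$$
For two distinguished tokens $+$ and $-$, the chain rule gives
$$D_{\rm KL}(p\|\operatorname{softmax}L)\ge(p_++p_-)\operatorname{kl}\!\left(\tfrac12\log\tfrac{p_+}{p_-},\ \tfrac12(L_+-L_-)\right).\tag{1}$$
We also use the elementary range bound (see, for example, [19, eq. (24)]), obtained by bounding each log probability ratio:
$$D_{\rm KL}(\operatorname{softmax}L\|\operatorname{softmax}L')\le2\|L-L'\|_\infty.\tag{2}$$

**Lemma 8 (KL controls absolute error).** If $|\xi|\le1$ and $0<\delta\le1$, then for every real $\xi'$,
$$|\xi'-\xi|\le\frac\delta8+\frac{240}{\delta}\operatorname{kl}(\xi,\xi').$$

*Proof.* Put $\Delta=|\xi'-\xi|$. The second derivative of $\log\cosh$ exceeds $1/15$ on $[-2,2]$, so $\operatorname{kl}\ge\Delta^2/30$ for $\Delta\le1$. Convexity then gives $\operatorname{kl}\ge\Delta/30$ for $\Delta\ge1$. Hence $\operatorname{kl}\ge\Delta\delta/240$ whenever $\Delta\ge\delta/8$. $\square$

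### C.2 One Fourier coefficient forces large rank

Expectations and norms in this subsection use uniform probability measures.

**Lemma 9 (Approximation in mean).** If $\mathbb E|A-H_N|\le1/4$, then $\operatorname{rank}A\ge N^{1/3}/8$.

*Proof.* Let $r=\operatorname{rank}A$. Auerbach's lemma states that a normed space of finite dimension has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the column space of $A$ with the $L_1$ norm:
$$A(a,b)=\sum_{i=1}^r\phi_i(a)\psi_i(b),\qquad \mathbb E|\phi_i|=1,\qquad|\psi_i(b)|\le m(b):=\mathbb E_a|A(a,b)|.$$
We have $\mathbb Em\le5/4$. By Markov's inequality, the sets
$$X=\Big\{a:\sum_i|\phi_i(a)|\le8r\Big\},\qquad Y=\{b:m(b)\le10\}$$
each have measure at least $7/8$. Consequently
$$\mathbb E[AH_N\mathbf 1_{X\times Y}]\ge\tfrac34-\tfrac14=\tfrac12.$$
Also $\|\phi_i\mathbf 1_X\|_2^2\le8r$ and $\|\psi_i\mathbf 1_Y\|_2^2\le25/2$. Orthogonality of the rows of $H_N$ gives
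$$|\mathbb E[\phi(a)\psi(b)H_N(a,b)]|\le N^{-1/2}\|\phi\|_2\|\psi\|_2.$$
Summing over $i$ yields $1/2\le10r^{3/2}N^{-1/2}$, so $r\ge(N/400)^{1/3}$. $\square$

For $\sigma\in\{\pm1\}^k$ and $a,b\in(\mathbb F_2^d)^k$, define
$$z_i=\sigma_i(-1)^{\langle a_i,b_i\rangle}.\tag{3}$$

**Lemma 10 (Planted product).** Let $f:\{\pm1\}^k\to[-1,1]$, let $\hat f=\mathbb E[f(z)\prod_iz_i]$, and suppose $\delta=|\hat f|>0$. Let $A$ have rows $(\sigma,a)$ and columns $b$. If
$$\mathbb E\operatorname{kl}(f(z),A)\le\delta^2/2000,$$
then $\operatorname{rank}A\ge2^{dk/3}/8$.

*Proof.* Lemma 8 gives $\mathbb E|A-f(z)|\le\delta/4$. Set
$$A'(a,b)=\hat f^{-1}\,\mathbb E_\sigma\Big[A((\sigma,a),b)\prod_i\sigma_i\Big].\tag{4}$$
Its rows are linear combinations of rows of $A$. The same operation sends $f(z)$ to $\prod_i(-1)^{\langle a_i,b_i\rangle}=H_N(a,b)$, where $N=2^{dk}$. Thus $\mathbb E|A'-H_N|\le1/4$, and Lemma 9 applies. $\square$

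### C.3 The hard HMM

Fix $d\ge1$, an odd $k\ge3$, and $1/k\le\gamma\le1/2$. The tokens are the *letters* $\{\pm1\}\times\mathbb F_2^d$ and two *marks* $\pm$. The states are an idle state, two sign states $\pm1$, and triples $(\sigma,a,j)$ consisting of a letter and an age $1\le j\le k$. There are $2^{d+1}k+3$ states. Let $\nu(s)=s$ on sign states and $\nu(s)=0$ elsewhere.

The chain starts idle. From state $s$ it does one of the following.

- With probability $(1+y\nu(s)/3)/4$, it emits the mark $y$ and becomes idle.
- With probability $1/2$, it emits a uniform letter $(\sigma',b)$. It then *captures* that letter with probability $\gamma$, moving to $(\sigma',b,1)$.

When a letter is not captured, $(\sigma,a,j)$ moves to $(\sigma,a,j+1)$ for $j<k$, and $(\sigma,a,k)$ moves to the sign $\sigma(-1)^{\langle a,b\rangle}$. The other states stay fixed.

**Proposition 11.** This HMM is $(2,1/\gamma)$-stable. If $T\ge4k+2$ and $\varepsilon\le e^{-20\gamma k^2}$, then $r_\varepsilon(P,T)\ge2^{dk/3}/8$.

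*Proof.* **Stability.** The starting state affects the likelihood of a word only through its first mark, whose conditional probability lies in $[1/6,1/3]$. If the word contains a mark, the final posterior is independent of the starting state. Otherwise the starting state matters only when no capture occurs. This has probability $(1-\gamma)^{|w|}\le e^{-\gamma|w|}$.

**Log odds.** Suppose a history ends with a mark followed by the $2k$ letters
$$(\sigma_1,a_1),\ldots,(\sigma_k,a_k),\ (\sigma'_1,b_1),\ldots,(\sigma'_k,b_k).\tag{5}$$
Every state assigns the same probability to each letter. The last capture since the mark therefore occurred at position $i$ with posterior probability $\omega_i=\gamma(1-\gamma)^{2k-i}$. For $i\le k$, the current state is then the sign $z_i$ of (3). In all other cases $\nu=0$. Half the log odds of the two marks is thus
$$f(z)=\operatorname{artanh}\Big(\frac13\sum_{i=1}^k\omega_iz_i\Big)\in[-1,1].$$

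Expand $\operatorname{artanh}x=\sum_{l\text{ odd}}x^l/l$. Every resulting monomial in $z$ has a nonnegative coefficient and correlation zero or one with $\prod_iz_i$. Keeping only $l=k$ gives
$$\delta\ge(k-1)!\prod_{i=1}^k\frac{\omega_i}3\ge\Big(\frac{k\gamma}{6e}\Big)^ke^{-4\gamma k^2}\ge e^{-7\gamma k^2}.\tag{6}$$
Here we used $(k-1)!\ge(k/2e)^k$, $1-\gamma\ge e^{-2\gamma}$, and $k\gamma\ge1$.

**Conditioning.** Let $D_{\rm KL}(P\|Q)\le\varepsilon T$. At least half of the positions satisfy $t\ge2k+2$, so one of them has expected predictive KL at most $2\varepsilon$. Its history ends in the pattern (5), including the opening mark, with probability $2^{-2k-1}$. Given the prefix through that mark, the letters of the pattern are independent and uniform.

Let $A$ be half the difference of the two mark logits of $Q$. By (1) and averaging, we can fix the prefix and the signs $\sigma'$ so that
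$$\mathbb E\operatorname{kl}(f(z),A)\le2^{2k+3}\varepsilon\le\delta^2/2000.$$
The last inequality follows from (6) and $16000\cdot4^k\le e^{6k}\le e^{6\gamma k^2}$.

Cut the sequence after the first $k$ letters of the pattern. Then $A$ is obtained from the logit matrix at that cut by selecting rows and taking half-differences of columns. Its rank is at most the logit rank of $Q$, and Lemma 10 finishes the proof. $\square$

### C.4 Upper bound with forgetting

**Proposition 12.** Consider a $(\kappa,\tau)$-stable HMM and integers $j\ge2\tau\log(8\kappa^3)$ and $D\ge1$. For every horizon, some law of logit rank at most $|\Sigma|^{2j}(n+1)^D$ has predictive KL at most $2e^{-jD/(2\tau)}$ after every history.

*Proof.* **Complex beliefs.** Let $q\in\mathbb C^n$ have sum one, with $\|q-p\|_1\le1/(2\kappa)$ for a probability vector $p$. The likelihood ratio bound gives, for every word $w$,
$$\left|\frac{q\cdot e_w}{p\cdot e_w}-1\right|\le\frac12.\tag{7}$$
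The Bayes update is
$$\Phi_w(q)=\frac{qM_w}{q\cdot e_w}=\sum_s\alpha_sK_w(s,\cdot),\qquad \alpha_s=\frac{q_se_w(s)}{q\cdot e_w}.$$
The weights sum to one and satisfy $\|\alpha\|_1\le4\kappa$. Since $\Phi_w(\pi)$ is a convex combination of the rows of $K_w$,
$$\|\Phi_w(q)-\Phi_w(\pi)\|_1\le4\kappa^2e^{-|w|/\tau}.\tag{8}$$

**Interpolation.** Divide the history into blocks $B_1,B_2,\ldots$ of length $j$. Put $p_i=\Phi_{B_i}(\pi)$ and $q_0(\zeta)=p_0=\pi$, and define
$$q_i(\zeta)=p_i+\zeta\big(\Phi_{B_i}(q_{i-1}(\zeta))-p_i\big).$$
At $\zeta=1$ this is the exact filter. Let $\rho=e^{j/(2\tau)}\ge8\kappa^3$. By (7), (8), and induction, $q_i$ is holomorphic on a neighborhood of $|\zeta|\le\rho$, and on that disc
$$\|q_i(\zeta)-p_i\|_1\le4\kappa^2/\rho\le1/(2\kappa).$$

For a history $B_1\cdots B_iu$ with $|u|<j$, set $F_y(\zeta)=\log(q_i(\zeta)\cdot e_{uy})$. The numbers $F_y(1)$ are exact logits for the next token. By (7), $|F_y(\zeta)-F_y(0)|\le1$ on the disc.

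Use as logits the Taylor polynomials of degree $D$ at zero, evaluated at one. They are real. By Cauchy's estimate their error is at most $\sum_{l>D}\rho^{-l}\le\rho^{-D}$, so (2) gives the KL bound.

**Rank.** Consider a cut with $i$ complete blocks. If $i=0$, there are at most $|\Sigma|^j$ rows. Otherwise group the rows by $B_i$ and the unfinished block, giving at most $|\Sigma|^{2j}$ groups.

Within a group, write $q_i(\zeta)=p_i+\sum_{l\ge1}\beta_l\zeta^l$. For a fixed column, the function being truncated is $G(q_i(\zeta),\zeta)$, where $G$ is analytic near $(p_i,0)$ and depends only on the group and the column. The truncated logit is therefore a polynomial in the entries of $\beta_1,\ldots,\beta_D$. Its weighted degree is at most $D$ when entries of $\beta_l$ have weight $l$.

There are at most $(n+1)^D$ such monomials. To see this, encode each factor $\beta_l(s)$ by $l-1$ blanks followed by $s$, and pad with blanks to length $D$. Each group thus has rank at most $(n+1)^D$. $\square$

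### C.5 Upper bound without forgetting

**Proposition 13.** For $0<\varepsilon\le1/2$, every $(\kappa,\infty)$-stable HMM satisfies
$$r_\varepsilon(P,T)\le(n+1)^{C_\kappa\log(|\Sigma|/\varepsilon)}.$$

*Proof.* **Blocks.** Divide the sequence into blocks of length $\ell=\lceil2\log\kappa/\varepsilon\rceil$. The conditional probability of a block given its past is at most $\kappa$ times its marginal probability. Replacing $P$ by the product of its block marginals therefore costs at most $\varepsilon T/2$ in KL, and the errors made in approximating those marginals add to this cost. It suffices to approximate one block, with an arbitrary initial distribution, to predictive KL $\varepsilon/2$ at each position.

**Polynomial approximation at one cut.** Let $\mu_t$ be the law of the first $t$ tokens, and let $q(h)$ be the exact belief after $h$. Put $\theta=1-1/\kappa$ and
$$v_u=\mathbf 1-\frac{e_u}{\max_se_u(s)}\in[0,\theta]^n,\qquad g(w,y)=\log\frac{P(y\mid w)}{\max_se_y(s)}\in[-\log\kappa,0].$$
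As a function of $h\in\Sigma^t$,
$$g(hu,y)=\text{const}+\log(1-q(h)\cdot v_{uy})-\log(1-q(h)\cdot v_u).$$
Truncating both series at degree $D$ gives a function $\tilde g$ with $\|\tilde g-g\|_\infty\le2\kappa\theta^D$ and $\|\tilde g\|_\infty\le3\kappa$. It lies in the space $U_t$ of polynomials of degree at most $D$ in $q(h)$, whose dimension is at most $(n+1)^D$.

**Nested spaces.** We construct spaces $V_t$ of functions on $\Sigma^t$, starting from $V_0=\mathbb R$. Given $V_{t-1}$, let
$$V'_t=\{F:\ h\mapsto F(hx)\text{ belongs to }V_{t-1}\text{ for every }x\in\Sigma\}.$$
Let $\Pi$ be the orthogonal projection onto $V'_t$ in $L_2(\mu_t)$, and let $m_u$ be multiplication by $q(h)\cdot v_u$.

Given that the next tokens are $u$, the law of $h$ is proportional to $\mu_t(h)(1-q(h)\cdot v_u)$. Denote its $L_2$ norm by $\|\cdot\|_u$. This norm is at most $\sqrt\kappa$ times the $L_2(\mu_t)$ norm. Solving the normal equations shows that the orthogonal projection onto $V'_t$ in $\|\cdot\|_u$ is
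$$\Pi_u=\sum_{l\ge0}(\Pi m_u)^l\,\Pi(1-m_u).$$
Let $\tilde\Pi_u$ retain the terms $l<D$. Then $\|\Pi_u-\tilde\Pi_u\|\le\kappa\theta^D$ on $L_2(\mu_t)$, and $\tilde\Pi_u$ is a polynomial of degree at most $D$ in $v_u$.

Define $V_t$ as the span of the images of $U_t$ under the coefficients of this polynomial. Then
$$V_t\subseteq V'_t,\qquad\dim V_t\le(n+1)^{2D},\qquad\tilde\Pi_u\tilde g\in V_t.$$
For every $u$ and $y$, the decomposition
$$g-\tilde\Pi_u\tilde g=(g-\Pi_ug)+\Pi_u(g-\tilde g)+(\Pi_u-\tilde\Pi_u)\tilde g$$
gives
$$\operatorname{dist}_u(g,V_t)\le\operatorname{dist}_u(g,V'_t)+5\kappa^3\theta^D.\tag{9}$$

**Accumulation.** Fix $m<\ell$ and $y$. For $t\le m$, let $E_t$ be the distance in $L_2(\mu_m)$ from $g(\cdot,y)$ to the functions $F$ whose sections $h\mapsto F(hu)$ all belong to $V_t$. Then $E_0=0$ and $E_t^2=\mathbb E_u\operatorname{dist}_u(g,V_t)^2$. Replacing $V_t$ by $V'_t$ in this definition gives exactly $E_{t-1}$. Hence (9) and Minkowski's inequality yield $E_m\le5\ell\kappa^3\theta^D$.

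Take $L(\cdot,y)$ to be the nearest point of $V_m$ to $g(\cdot,y)$, plus $\log\max_se_y(s)$. By (2), the expected predictive KL is at most $10|\Sigma|\ell\kappa^3\theta^D$. This is at most $\varepsilon/2$ for
$$D=\lceil\kappa\log(20\kappa^3\ell|\Sigma|/\varepsilon)\rceil.$$
By nesting, every logit column at cut $t$ lies in $V_t$ up to a constant. Columns belonging to later blocks are constant. The logit rank is therefore at most $(n+1)^{2D}+1$. $\square$

### C.6 Completion of the main theorems

*Proof of Theorem 3.* Put $\tau'=\min(\tau,\lambda)$. Let $k$ be the largest odd integer at most $\sqrt{\tau'\lambda}/20$, and set
$$\gamma=\max(1/\tau',1/k),\qquad d=\lfloor\tfrac12\log_2n\rfloor.$$
For large $\lambda_0$ we have $k\ge3$ and $\gamma\le1/2$. Since $k\le\sqrt n/20$, the HMM of Appendix C.3 has at most $n$ states and $n$ tokens. It is $(\kappa,\tau)$-stable because $1/\gamma\le\tau$. Finally,
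$$\gamma k^2=\max(k^2/\tau',k)\le\lambda/20,\qquad4k+2\le\lambda\le T.$$
Proposition 11 gives $\mathcal R\ge2^{dk/3}/8\ge n^{c\sqrt{\tau'\lambda}}$.

If $\tau\le\lambda$, apply Proposition 12 with $j=\lceil2\log(8\kappa^3)\sqrt{\tau\lambda}\rceil$ and $D=\lceil\sqrt{\tau\lambda}\rceil$. The error is at most $2e^{-4\lambda}\le\varepsilon$, and the rank is at most $n^{C_\kappa\sqrt{\tau\lambda}}$. If $\tau>\lambda$ and $\varepsilon\le1/n$, then $\log(|\Sigma|/\varepsilon)\le2\lambda$, and Proposition 13 applies. $\square$

*Proof of Theorem 4.* **The source.** Let $k$ be the largest odd integer at most $\varepsilon^{-1/4}/25$, and let $d=\lfloor\frac14\log_2n\rfloor$. For small $\varepsilon_0$ we have $k\ge3$ and $d\ge1$.

The source emits independent blocks. Each consists of $2k$ uniform letters, labeled as in (5), and one symbol from $\{+,-,0\}$. With $S=\sum_iz_i$, this symbol equals $y\in\{\pm1\}$ with probability
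$$\frac{1+(S+y)^2}{4k^2},$$
and equals $0$ otherwise. The two marks have total probability between $1/k^2$ and $1$.

At a cut inside a block, $S$ is an affine function of at most $k2^d+1$ features of the history, with coefficients determined by the future. These features are the sum of the completed $z_i$ and the numbers $\sigma_i\mathbf 1\{a_i=a\}$ for letters already read. The probabilities are quadratic in $S$, so the probability rank is at most $(k2^d+2)^2\le n$.

**Lower bound.** Half the log odds of the marks is
$$f(S)=\operatorname{artanh}\frac{2S}{S^2+2}.$$
This function is odd. On $S=1,3,5,\ldots$ it is positive and decreasing, with $f(1)=\frac12\log5<1$ and $f(1)-f(3)>1/6$. The product $\prod_iz_i$ is also odd in $S$, and it alternates in sign along these values. Since $\Pr(S=s)$ decreases along them, the alternating series bound gives
$$\delta\ge2\,(f(1)-f(3))\Pr(S=1)\ge\frac1{6\sqrt k},$$
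where we used $\Pr(S=1)\ge1/(2\sqrt k)$.

There are at least $T/(5k)$ complete blocks. If $D_{\rm KL}(P\|Q)\le\varepsilon T$, the last symbol of some block therefore has expected predictive KL at most $5k\varepsilon$. Use (1), and fix the preceding blocks and the signs $\sigma'$ by averaging. This gives
$$\mathbb E\operatorname{kl}(f,A)\le5k^3\varepsilon\le\frac1{78125k}\le\frac{\delta^2}{2000}.$$
As in Proposition 11, Lemma 10 bounds the logit rank below by $2^{dk/3}/8\ge n^{c\varepsilon^{-1/4}}$.

**Upper bound.** Let $P$ have probability rank at most $n$, and divide the sequence into blocks of length $\ell=\lceil2\log n/\varepsilon\rceil$. The conditional laws of a block given its past span a space of dimension at most $n$. Choose a basis of maximal volume among them, that is, a barycentric spanner [20]. By Cramer's rule, every conditional law has coefficients in $[-1,1]$ in this basis. It is therefore at most $n$ times the average of the basis laws, so the mutual information between the block and its past is at most $\log n$.

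The product of the block marginals thus has KL at most $\varepsilon T/2$ from $P$. Mixing each of its conditionals with the uniform law at weight $\varepsilon/4$ makes the logits finite and costs at most another $\varepsilon T/2$. Each logit matrix has at most $n^\ell$ distinct rows. $\square$

### C.7 Proofs of the remaining statements

*Proof of Corollary 5.* Let $k$ be the largest odd integer at most $(\log n)/21$, and take $d=k$ and $\gamma=1/k$ in Appendix C.3. Encode a letter by $0$ followed by its $d+1$ bits. Encode a mark by $1$, then $d$ zeros, then its sign. Recording the unfinished codeword in the state gives a binary HMM with at most $(2^{k+1}k+3)2^{k+2}\le n$ states.

The first $n$ bits contain at least $e^{20k}$ complete codewords, so total KL at most one is at most $e^{-20k}$ per codeword. The conditioning step of Proposition 11 uses only the KL terms for the signs of marks and the corresponding log odds. Here these are the KL terms and log odds of the last bits of mark codewords. That step, with the cut at a codeword boundary, gives rank at least $2^{k^2/3}/8$. $\square$

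*Proof of Corollary 6.* For a fixed continuation, the later state is an affine function of the state at the cut. Every logit column is therefore a polynomial of degree at most $D$ in $r$ variables. The logit rank is at most $(r+1)^D$, and Theorem 3 applies. $\square$

*Proof of Proposition 7.* Use the HMM of Appendix C.3 with $\gamma=1/k$, so that $\delta\ge e^{-7k}$. The expected total variation between the two predictions of the last token is at most $2\varepsilon$. Condition on the pattern (5), and fix the opening mark and $\sigma'$ so that this expectation is at most $2^{2k+2}\varepsilon$.

Each mark has true probability at least $1/6$. Wherever the predictive total variation is at most $\delta/24$, we therefore have $|A-f(z)|\le\delta/2$. By Markov's inequality, this fails on a fraction at most $96\cdot4^k\varepsilon/\delta$ of the entries. A union bound over the $2^k$ signs in (4) gives $|A'-H_N|\le1/2$ outside a fraction $96\cdot8^ke^{7k}\varepsilon\le e^{11k}\varepsilon$. $\square$

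## References

1. N. Golowich, A. Liu, A. Shetty. Sequences of logits reveal the low rank structure of language models. Preprint, 2025.
2. N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.
3. J. Foerster, J. Gilmer, J. Sohl-Dickstein, J. Chorowski, D. Sussillo. Input switched affine networks: an RNN architecture designed for interpretability. ICML, 2017.
4. G. Mahajan, S. Kakade, A. Krishnamurthy, C. Zhang. Learning hidden Markov models using conditional samples. COLT, 2023.
5. A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC, 2025.
6. Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. ICLR, 2018.
7. Y. Zhao, O. Eberhard, M. Khammassi, A. H. Sayed, M. Muehlebach. Why linear recurrent memory works in partially observable reinforcement learning. arXiv:2605.31261.
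8. V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.
9. P. Feng, C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760.
10. F. Le Gland, L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. Math. Control Signals Systems, 2000.
11. G. Han, B. Marcus. Analyticity of entropy rate of hidden Markov chains. IEEE Trans. Inform. Theory, 2006.
12. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
13. I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.
14. A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
15. Y. Shi, Y. Zhu. Quantum communication complexity of block-composed functions. Quantum Inf. Comput., 2009.
16. S. Lokam. Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity. J. Comput. System Sci., 2001.
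17. Y. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. J. Complexity, 2022.
18. J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
19. Q. Wen, S. Liu, Z. Zhou, X. Zeng, N. Su. How wrong can a good predictor be? Diverging updates with vanishing predictive KL. arXiv:2609.11132.
20. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. System Sci., 2008.
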